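# Minimal n–m–n Encoders with Random Binary Codes Have Θ(√log n) Hidden Units at Any Fixed Error per Output

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Two hidden units solve the encoding problem of any size, provided that their outputs have unlimited precision. We determine the order of the minimum when each hidden unit has only $q$ levels. The hidden code may be drawn at random, the output units are threshold units with unrestricted weights, and each output may err on each pattern with a fixed probability $0<\varepsilon<1/2$. The minimum is then $\Theta(1+\sqrt{\log n/\log q})$. In particular, $\Theta(\sqrt{\log n})$ binary units are necessary and sufficient. Correlation among the hidden units is essential: for independent binary units the minimum is $(4+o(1))\ln n/\ln\ln n$. Whatever the correlations, tolerance of random stuck-at faults at a fixed rate raises the binary minimum to $\Theta(\log n/\log\log n)$.

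## I Introduction

An $n-m-n$ encoder must reproduce $n$ one-hot patterns through a layer of $m$ hidden units [1, 2]. Binary numbering uses $\log_2 n$ units. Phatak, Choi and Koren [3] asked whether that many are needed and showed, as did Kruglyak [4], that two continuous units suffice. Their hidden codes lie around a polygon and crowd together as $n$ grows, so the saving in units is paid for in precision. How small can the hidden layer be when its precision is limited, and what does fault tolerance add?

If every pattern has one fixed binary code, $\log_2 n$ units are required. The units in the original problem [1] were stochastic, however, and an output unit only has to recognize its own pattern. We therefore allow random codes and bound the error of each output on each pattern.

This is the criterion of identification coding, introduced by Ahlswede and Dueck [5]. With unrestricted decoders, about $\log_2\log_2 n$ bits suffice. For independent bits, Colomer, Deppe, Boche and Winter [6, 7] recently showed that the optimum is $n=m^{(1/2+o(1))m}$. Their decoders combine many linear tests, and their construction with one test gives $n=m^{(1/4+o(1))m}$. We know of no better earlier result for a decoder that is a single threshold unit.

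Our main result is that single threshold units can serve $2^{\Theta(m^2)}$ patterns, and $q^{\Theta(m^2)}$ patterns when the hidden units have $q$ levels. This is a fixed power of the number of all threshold functions. For binary units and fixed error per output, the minimum sizes are as follows.

| Hidden code | Minimum number of hidden units |
|---|---|
| Deterministic | $\lceil\log_2 n\rceil$ |
| Random, any correlations (Theorems 1 and 2) | $\Theta(\sqrt{\log n})$ |
| Random, independent units (Theorem 3) | $(4+o(1))\ln n/\ln\ln n$ |
| Random, any correlations, fixed fault rate (Theorem 4) | $\Theta(\log n/\log\log n)$ |

Section II gives the model. Section III contains the bounds and the construction, and the last two sections discuss their consequences and limitations.

## II Topology

Each of the $m$ hidden units takes values in $\{0,\dots,q-1\}$. Input pattern $i$ produces a random hidden code $h$ with some distribution $\mu_i$. As in [3], output unit $k$ is *on* when its sigmoid is at least $0.5$, that is, when

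$$w_k\cdot h\ge\theta_k .$$

The weights and thresholds are fixed real numbers. The output layer sees only $h$ and shares no randomness with the rest of the net.

Let $0<\varepsilon<1/2$. The net is an **$\varepsilon$-encoder** if, for all $i$ and all $k\ne i$,

$$\mu_i(\text{output } i\text{ is on})\ge1-\varepsilon,\qquad \mu_i(\text{output } k\text{ is on})\le\varepsilon .$$

In general the $\mu_i$ are arbitrary. Section IV shows that one extra stochastic layer is enough to produce suitable codes. For $q=2$ we also consider two variants.

1. The encoder is **independent** if every $\mu_i$ is a product distribution. This describes the three-layer net in which each hidden sigmoid gives a firing probability.
2. The encoder has **fault rate** $f$ if each hidden unit, independently with probability $f$, is stuck at 0 or 1 with equal chance. The error probabilities then include the faults.

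We write $|x|$ for Euclidean length, $\|A\|$ for operator norm, and $\|X\|_2=(EX^2)^{1/2}$. The letter $C$ denotes absolute constants. The following standard facts are used.

**(F1)** [8, Chapter 8] Halfspaces of $\mathbb R^m$ cut at most $(P+1)^{m+1}$ subsets from $P$ points. For any distribution and any $s$, there is a multiset of $s$ points of its support in which every halfspace has frequency within $C\sqrt{m/s}$ of its probability.

**(F2)** [8, Chapter 4] A $\delta$-separated subset of a ball of radius $R$ in $\mathbb R^m$ has at most $(1+2R/\delta)^m$ points. Also $\|A\|\le2\max a^TAb$, where $a$ and $b$ range over $1/4$-nets of the unit spheres.

**(F3)** (Efron–Stein [9, Chapter 3]) For a function $F$ of independent two-valued variables, $\operatorname{Var}F\le\sum_\ell E(\Delta_\ell F)^2$. Here $\Delta_\ell F$ is the change caused by switching variable $\ell$ to its other value.

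**(F4)** (Esseen [10]) Let $X_j$ be independent variables with independent copies $X_j'$. Their sum falls in any given interval of length $s$ with probability at most

$$C\Big(\sum_jE\min\{1,(X_j-X_j')^2/s^2\}\Big)^{-1/2}.$$

## III Results

We begin with necessity.

**Theorem 1 :** *Every $\varepsilon$-encoder with $m$ hidden units of $q\ge2$ levels has $n\le q^{(m+1)^2}$.*

**Proof :** On pattern $i$, output $i$ is on with probability above $1/2$ and every other output with probability below $1/2$. The outputs therefore compute distinct threshold functions on $q^m$ points. By (F1), $n\le(q^m+1)^{m+1}\le q^{(m+1)^2}$.

Q.E.D.

Geometrically, each pattern is a cloud of points, and its output unit must cut most of that cloud away from most of each other cloud. In [3] the clouds are single points in convex position. To approach Theorem 1 we need so many clouds that their means cannot all be well separated.

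If an output could test an equality, the task would be easy. One could let the pattern be a matrix $A$ and send a random vector $\varphi$ together with $A\varphi$, as in Freivalds' fingerprinting method [11]. A threshold unit, however, needs the discrepancy caused by a wrong pattern to have a predictable *sign*.

We obtain that sign from skewness. Each coordinate of $\varphi$ will have mean zero but will usually be positive. The zero mean prevents the columns of $A$ from interfering systematically with each other. The usual sign lets the first wrong column turn an output off.

**Theorem 2 :** *Let $0<\varepsilon<1/2$, $\alpha=\varepsilon/2$ and $\rho=\alpha^{3/2}/700$. For all $m\ge2$ and $q\ge2$ there is an $\varepsilon$-encoder with $m$ hidden units of $q$ levels and*

$$n\ge q^{\rho^{18}m^2},$$

*in which the correct output is always on. Hence, for fixed $\varepsilon$ and all $n,q\ge2$, the minimum number of hidden units is $\Theta(1+\sqrt{\ln n/\ln q})$.*

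**Proof :** The last assertion follows from the first and Theorem 1.

If $m<8\rho^{-8}$, use two units and the codes $(t,t^2)$ for integers $0\le t\le\sqrt{q-1}$. Output $t$ tests $2th_1-h_2\ge t^2$, which only its own code satisfies. This gives $n\ge\sqrt q\ge q^{\rho^{18}m^2}$.

Now let $m\ge8\rho^{-8}$. Let $G$ be the least positive integer with $\rho^{-2G}\ge q$, and put

$$d=\lfloor m/3\rfloor,\qquad L=\lfloor\rho^8d\rfloor,\qquad K=\rho^{-G-1}.$$

Then

$$L\ge2,\qquad L\ge\rho^8m/8,\qquad q\le\rho^{-2G}\le q\rho^{-2}. \tag{1}$$

*Step 1: a family of matrices.* We claim that there is a family $\mathcal V$ of at least $2^{L^2-1}$ matrices in $\{\pm1\}^{d\times L}$ with the following properties. For any $V,V'\in\mathcal V$, possibly equal, with columns $v_\ell$ and $v'_\ell$, and for every $\ell$:

(a) $\|V\|\le6\sqrt d$;

(b) either $v_\ell=v'_\ell$ or $v_\ell\cdot v'_\ell\le d/2$;

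(c) $\sum_{j\ne\ell}(v'_\ell\cdot v_j)^2\le\rho^2d^2$.

For each $\ell$, draw a list of $2^L$ independent uniform sign vectors. By Hoeffding's inequality, the probability that two entries of the same list have inner product above $d/2$ is at most $L4^Le^{-d/8}$.

Fix one position in each list, and let $V$ be the matrix of the selected vectors. By (F2) and Hoeffding's inequality, (a) fails with probability at most $9^{d+L}e^{-9d/2}$.

Given an entry $v'$ of list $\ell$, the variables $\xi_j=v'\cdot v_j/\sqrt d$ for $j\ne\ell$ are independent. They satisfy $Ee^{t\xi_j}\le e^{t^2/2}$, and hence $Ee^{\xi_j^2/4}\le\sqrt2$. So the probability that the inequality in (c) fails for some $\ell$ and some entry $v'$ of list $\ell$ is at most $L\,2^L\,2^{L/2}e^{-\rho^2d/4}$.

Since $2\le L\le\rho^8d$, all three bounds are below $1/10$. By Markov's inequality, there are lists that pass the inner product test and for which at least half of the $2^{L^2}$ selections pass the other two tests. These selections are distinct matrices and form $\mathcal V$.

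*Step 2: the random code.* The patterns are the sequences $i=(V_1^i,\dots,V_G^i)\in\mathcal V^G$. By (1), $G\ge\ln q/(2\ln(1/\rho))\ge\rho\ln q/2$, so

$$\ln n\ge\frac{\ln2}{2}GL^2\ge\frac{\ln 2}{256}\rho^{17}m^2\ln q\ge\rho^{18}m^2\ln q .$$

Let $b_1,\dots,b_L$ be independent bits with mean $\alpha$, and put $\varphi_\ell=\alpha-b_\ell$. Each $\varphi_\ell$ has mean zero, has absolute value at most 1, and equals $\alpha$ with probability $1-\alpha$. Define

$$y^i_{<g}=L^{-1/2}\sum_{1\le a<g}\rho^aV_a^i\varphi,\qquad y^i=y^i_{<G+1},\qquad \langle v,x\rangle=\frac{\sqrt L}{d}\,v\cdot x .$$

For every sign vector $v$ and every $V\in\mathcal V$, property (a) gives

$$\|\langle v,L^{-1/2}V\varphi\rangle\|_2\le|V^Tv|/d\le6. \tag{2}$$

On pattern $i$ we quantize $y=y^i$ as follows. The number

$$\bar u_j=K\sin(y_j/K)-E[K\sin(y_j/K)]$$

lies in $[-2K,2K]$. Place $q$ equally spaced levels on this interval, including its endpoints. Given $\varphi$, round each $\bar u_j$ to an adjacent level $u_j$, independently and without bias. We claim that for every sign vector $v$,

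$$\|\langle v,u-y^i\rangle\|_2\le11\rho^{G+1}. \tag{3}$$

The spacing of the levels is at most $8K/q$, so $\|v\cdot(u-\bar u)\|_2\le4K\sqrt d/q$.

Next write $y=A\varphi$. The entries of $A$ have absolute value at most $L^{-1/2}$, so $Ey_j^2\le1$. Also $\|A\|\le6\sqrt{d/L}$. The function $e(t)=K\sin(t/K)-t$ satisfies $|e'(t)|\le|t|/K$ and $|e''(t)|\le1/K$. As $Ey=0$, we have $v\cdot(\bar u-y)=H-EH$, where $H=\sum_jv_je(y_j)$. Taylor's theorem gives

$$|\Delta_\ell H|\le|(A^T\eta)_\ell|+\frac d{2KL},\qquad\text{where }\eta_j=v_je'(y_j)\text{ and }E|\eta|^2\le d/K^2 .$$

By (F3), $\|H-EH\|_2\le7d/(K\sqrt L)$. The left side of (3) is thus at most $7/K+4(K/q)\sqrt{L/d}$. Since $K/q\le\rho^{G-3}$ and $\sqrt{L/d}\le\rho^4$, this proves (3).

*Step 3: scores.* Number the $GL$ columns of pattern $k$ consecutively. Column $\ell$ of $V^k_g$ is denoted by $v^k_t$, where $t=(g-1)L+\ell$, and we write $g(t)=g$. The score of $k$ is

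$$F_k(\varphi,u)=\sum_{t=1}^{GL}\rho^t\,\big\langle v^k_t,\;u-y^k_{<g(t)}\big\rangle . \tag{4}$$

This is a linear function of $(\varphi,u)$ whose coefficients depend only on $k$. Put $\tau=\alpha\rho^{GL+G}/4$. We claim that on pattern $i$, for every $k\ne i$,

$$P(F_i-F_k>\tau)\ge1-\varepsilon. \tag{5}$$

Let $t=(g-1)L+\ell$ be the first column at which $i$ and $k$ differ. The terms of (4) before $t$ are the same in $F_i$ and $F_k$.

Consider a later term $s>t$. For $r\in\{i,k\}$,

$$u-y^r_{<g(s)}=(u-y^i)+L^{-1/2}\sum_{a\ge g}\rho^aV^i_a\varphi-L^{-1/2}\sum_{g\le a<g(s)}\rho^aV^r_a\varphi .$$

By (2) and (3), term $s$ of $F_r$ has 2-norm at most

$$\rho^s(11\rho^{G+1}+24\rho^g)\le30\rho^{s+g}.$$

The later terms of both scores together therefore have 2-norm at most $120\rho^{t+g+1}$.

Finally, let $\delta=v^i_t-v^k_t$. Term $t$ contributes

$$\rho^t\langle\delta,u-y^i_{<g}\rangle=\rho^{t+g}\,\frac{\delta\cdot V^i_g\varphi}{d}+R$$

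to $F_i-F_k$. By (2) and (3),

$$\|R\|_2\le2\rho^t(11\rho^{G+1}+12\rho^{g+1})\le46\rho^{t+g+1}.$$

In $\delta\cdot V_g^i\varphi/d$, the coefficient of $\varphi_\ell$ is $\gamma=1-v^i_t\cdot v^k_t/d$, which is at least $1/2$ by (b). By (c), the other coordinates of $\varphi$ contribute a variable of 2-norm at most $2\rho$. Altogether,

$$F_i-F_k=\rho^{t+g}(\gamma\varphi_\ell+Z),\qquad\|Z\|_2\le168\rho .$$

Chebyshev's inequality gives $P(|Z|\ge\alpha/4)\le(672\rho/\alpha)^2\le\alpha$. So with probability at least $1-2\alpha$ we have both $\varphi_\ell=\alpha$ and $|Z|<\alpha/4$. This proves (5).

*Step 4: the net.* On pattern $i$ the encoder also computes $z=\lfloor F_i/\tau\rfloor$. Output $k$ is on when

$$F_k(\varphi,u)-\tau z\ge0. \tag{6}$$

Output $i$ is always on. Since $\tau z>F_i-\tau$, (5) shows that every other output is on with probability at most $\varepsilon$.

It remains to store $z$. We have $|F_i|\le\sqrt L(2K+\sqrt L)\le3KL$. Hence $z$ ranges over a fixed interval of integers, and by (1) their number is at most

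$$8KL/\tau=32L\alpha^{-1}\rho^{-(GL+2G+1)}\le\rho^{-4GL}\le(q\rho^{-2})^{2L}\le q^{4L/\rho}\le q^d .$$

The hidden layer holds the $L$ bits $b_\ell$, the $d$ level numbers of $u$, and the $d$ base-$q$ digits of a fixed shift of $z$. This takes $L+2d\le m$ units. The quantities $\varphi$, $u$ and $z$ are fixed affine functions of the hidden code, so (6) is a threshold unit.

Q.E.D.

The next three theorems show what this construction depends on. The first gives the exact leading term when the hidden units are independent.

**Theorem 3 :** *Fix $0<\varepsilon<1/2$ and $0\le f<1$. The largest independent binary $\varepsilon$-encoder with $m$ hidden units and fault rate $f$ has $n=m^{(1/4+o(1))m}$. Equivalently, the minimum number of hidden units is $(4+o(1))\ln n/\ln\ln n$.*

**Proof :** *Construction.* This is essentially the one-test construction of [6, 7]. Put $D^2=A\sqrt m$ for a large constant $A$. By comparing volumes, $(0,1)^m$ contains a $D$-separated set of at least $(\sqrt m/5D)^m$ points. At least a $1/m$ fraction of them share the same value of $\lfloor|x|^2\rfloor$. For distinct points of this subset,

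$$x_i\cdot(x_i-x_k)\ge(D^2-1)/2 .$$

Use $x_i$ both as the firing probabilities of pattern $i$ and as the weights of output $i$. The mean input to output $i$ is larger on pattern $i$ than on any other pattern, by at least $(1-f)(D^2-1)/2$. Its variance is at most $m/4$. With the threshold in the middle of this gap, the error is below $\varepsilon$ once $A$ is large. The number of patterns is at least $m^{(1/4-o(1))m}$.

*Upper bound.* Faults preserve independence, so let $p_{ij}$ be the probability that unit $j$ shows 1 on pattern $i$, faults included. With $C$ from (F4), choose $B$ large and then $\kappa>0$ small so that

$$\kappa+5\kappa B+C/\sqrt B<1-2\varepsilon. \tag{7}$$

Sort the patterns into classes. For each $j$, record whether $p_{ij}>1/2$, and complement the unit if so. Then record which of the intervals

$$[0,\kappa/m],\qquad\big((1+\kappa)^l\kappa/m,\ (1+\kappa)^{l+1}\kappa/m\big]\quad(l\ge0)$$

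contains $p_{ij}\le1/2$. There are $O(\ln m)^m$ classes.

Fix a class with at least two patterns. Let $J$ be the set of units not in the first interval, and let $a_j$ be the left endpoint for $j\in J$. Put

$$x_i=\big((p_{ij}-a_j)/\sqrt{a_j}\big)_{j\in J},\qquad\text{so that }|x_i|\le\sqrt m .$$

Take $i\ne k$ in the class. Couple their codes $h,h'$, independently for each unit, so that $P(h_j\ne h_j')=|p_{ij}-p_{kj}|$. This probability is at most $\kappa a_j$ for $j\in J$, and its sum outside $J$ is at most $\kappa$. If $(w,\theta)$ are the parameters of output $i$, then

$$P(w\cdot h\ge\theta>w\cdot h')\ge1-2\varepsilon. \tag{8}$$

Consequently $\sum_{j\in J,\,w_j\ne0}a_j>B$, since otherwise the left side of (8) is at most $\kappa+\kappa B$. We may therefore choose $s>0$ with

$$\sum_{j\in J}a_j\min\{1,w_j^2/s^2\}=B .$$

Let $T=\{j\in J:|w_j|\le s\}$. Define $u_i\in\mathbb R^J$ to have coordinates $w_j\sqrt{a_j}/(s\sqrt B)$ on $T$ and zero elsewhere. It does not depend on $k$, and $|u_i|\le1$. We claim that

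$$u_i\cdot(x_i-x_k)>\frac1{2\sqrt B}. \tag{9}$$

Otherwise $\sum_{j\in T}w_j(h_j-h_j')$ has mean at most $s/2$ and variance at most $\kappa Bs^2$. It then exceeds $s$ with probability at most $4\kappa B$. The two codes differ outside $T$ with probability at most $\kappa+\kappa B$. Apart from these two events, the event in (8) requires $\theta\le w\cdot h<\theta+s$. As $2p_{ij}(1-p_{ij})\ge a_j$ on $J$, (F4) bounds that probability by $C/\sqrt B$. This contradicts (7) and (8).

Add (9) to the same inequality with $i$ and $k$ exchanged. The points $z_i=u_i+x_i/\sqrt m$, formed as in Minty's parametrization of monotone sets [12], then satisfy

$$|z_i|\le2,\qquad|z_i-z_k|^2\ge\frac{2(u_i-u_k)\cdot(x_i-x_k)}{\sqrt m}\ge\frac2{\sqrt{Bm}} .$$

By (F2) the class has $O(m^{1/4})^m$ patterns. Hence $n\le O(m^{1/4}\ln m)^m$.

Q.E.D.

In the presence of faults, correlations can improve on this only by a constant factor.

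**Theorem 4 :** *Fix $0<\varepsilon<1/2$ and $0<f<1$. The minimum number of hidden units in a binary $\varepsilon$-encoder with fault rate $f$ and arbitrary distributions $\mu_i$ lies between $(2-o(1))\ln n/\ln\ln n$ and $(4+o(1))\ln n/\ln\ln n$.*

**Proof :** The upper estimate follows from Theorem 3. For the lower one we show that $n\le O(\sqrt m)^m$. We separate large and small weights, as is done in the low-weight approximation of threshold functions [13].

With $C$ from (F4), choose an integer $B$ such that $\eta=2C/\sqrt{fB/2}<1/2-\varepsilon$. We replace each output by a Boolean function from a short list. For every intended code, the replacement will differ from the original with probability at most $\eta$ over the faults. The replacements then have error below $1/2$, so they are distinct.

Outputs with at most $B$ nonzero weights are left unchanged. They account for at most $2^m2^{2^B}$ functions.

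Rescale any other output so that $\sum_j\min\{1,w_j^2\}=B$. At most $B$ weights exceed 1 in absolute value. The remaining weights form a vector of length at most $\sqrt B$. Replace this vector by a nearest point of a $1/(2\sqrt m)$-net of that ball. By (F2) there are $O(\sqrt m)^m$ choices, and the weighted sum changes by at most $1/2$.

For each setting of the units with large weights, the remaining weighted sum is compared with an effective threshold. Clip this threshold to $\pm(\lceil\sqrt{Bm}\rceil+1)$, which changes no decision, and round it to the nearest integer. The resulting list has at most

$$2^m\,O(\sqrt m)^m\,O(\sqrt m)^{2^B}=O(\sqrt m)^m$$

functions.

The replacement can differ from the original only when $|w\cdot h-\theta|\le1$. Given the intended code, the faulty units are independent, and two independent copies of a unit differ with probability at least $f/2$. By (F4), the event $|w\cdot h-\theta|\le1$ has probability at most $\eta$.

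Q.E.D.

The quadratic exponent also disappears when the permitted error is very small.

**Theorem 5 :** *There are absolute constants $c,C>0$ such that, for $m,q\ge2$ and $\varepsilon\le c/(m\ln(qm))$, every $\varepsilon$-encoder has $n\le(qm)^{Cm}$.*

**Proof :** We find in each cloud a point with small denominator at which all outputs are correct. The method is outlier removal, following Dunagan and Vempala [14].

Put $D=m+1$, $s=(qm)^{C_1}$ and $\beta=4D\ln(sDq^2)$. Choose the absolute integer $C_1$ so that $s\ge4D$ and the error in (F1) is at most $1/(8\beta)$. Since $\beta=O(m\ln(qm))$, we may choose $c$ so that $\varepsilon\le1/(8\beta)$. Pattern $i$ then has a multiset of $s$ codes on which each output makes at most $s/(4\beta)$ mistakes.

Lift each code $x$ to $\hat x=(x,1)\in\mathbb Z^D$. For a nonempty submultiset $S$, write the lifted vectors in a basis of the lattice $\mathbb Z^D\cap\operatorname{span}\hat S$, and put

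$$M=\sum_{x\in S}\hat x\hat x^T,\qquad\lambda(x)=\hat x^TM^{-1}\hat x\le1 .$$

By the Cauchy–Binet formula, $\det M$ is the sum of the squared lattice indices of the bases contained in $\hat S$. Each index is at most the Euclidean volume spanned by that basis. Thus $1\le\det M\le(sDq^2)^D$.

Starting from the whole multiset, repeatedly delete a point with $\lambda(x)>\beta/s$. If $\lambda(x)<1$, the span is unchanged and $\det M$ is multiplied by $1-\lambda(x)$. If $\lambda(x)=1$, then $\hat x$ belongs to every basis and the rank drops. In that case the index of each basis is a multiple of the index of its remaining vectors in the new lattice, so $\det M$ does not increase. There are therefore at most $D+s/4\le s/2$ deletions.

Let $S$ be what remains, and let $a_i$ be its mean. Take an affine function $Y$ with $Y(a_i)=0$. Let $Y_*=\max_S|Y|$, and let $p$ count the points of $S$ with $Y\ge0$. By the Cauchy–Schwarz inequality and $\sum_SY=0$,

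$$Y_*^2\le\frac\beta s\sum_SY^2\le\frac\beta sY_*\sum_S|Y|\le\frac{2\beta p}sY_*^2 .$$

So $p\ge s/(2\beta)$, and this also holds if $Y_*=0$. Every halfspace containing $a_i$ thus contains at least $s/(2\beta)$ of the codes.

It follows that no output is wrong for pattern $i$ at the point $a_i$. The points $a_i$ are therefore distinct. Each is an average of at most $s$ codes, so $n\le s(qs)^m$.

Q.E.D.

## IV Discussion

The error criterion matters. An $\varepsilon$-encoder may turn on an $\varepsilon$ fraction of the wrong outputs. If all outputs must be correct together, even with merely positive probability, each pattern needs a code of its own and $n\le q^m$.

Theorem 2 also has a deterministic reading. Apply (F1) to an $\varepsilon/2$-encoder. Each $\mu_i$ can then be replaced by the uniform distribution on a pool of $O(m/\varepsilon^2)$ codes. A layer of $m$ binary features can thus represent $2^{\Theta(m^2)}$ classes, each with a linear classifier that accepts its whole class and at most an $\varepsilon$ fraction of any other. Collapsing each class to one code allows only $2^m$ classes. The pools also realize the encoder with one extra layer, in which input $i$ activates a single unit chosen at random from its own pool.

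Large weights cannot be avoided. If every weight and threshold has $b$ bits, there are at most $2^{(m+1)b}$ different outputs. Any encoder as large as that of Theorem 2 therefore needs $b=\Omega(m\log q)$. Theorem 4 shows how fragile such nets are. For a minimal binary encoder with $m$ units, tolerating a fixed fault rate takes $\Theta(m^2/\log m)$ units, even when the net is redesigned from the start.

The result extends to output units that threshold a polynomial of fixed degree $D$. For large $m$, the maximum then satisfies $\ln n=\Theta(m^{D+1}\ln q)$. The upper bound is (F1) in the space of monomials. For the lower bound, put $m_0=\lfloor m/D\rfloor$ and $T=m_0^{D-1}$, and take an $\varepsilon/2$-encoder from Theorem 2 with $m_0$ units and $n_0$ patterns. A greedy choice gives at least $2^{-T}n_0^{\varepsilon T/2}$ words of length $T$ over these patterns, any two agreeing in at most $\varepsilon T/2$ positions. To encode a word, pick a random position, name it with $D-1$ one-hot groups of $m_0$ units, and encode the symbol there. A polynomial of degree $D$ can select and apply the corresponding linear test.

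The constant in Theorem 2 is a very small multiple of $\varepsilon^{27}$ and has not been optimized, so the construction is of asymptotic interest only. For binary units and $\varepsilon=m^{-a}$, it gives $\ln n$ of larger order than $m\ln m$ when $a<1/27$. Theorem 5 excludes this when $a>1$. We have not determined the critical exponent, nor the leading constant in Theorem 4.

## V Conclusion

With random hidden codes, threshold outputs and a fixed error per output, the encoding problem needs $\Theta(1+\sqrt{\log n/\log q})$ hidden units of $q$ levels. This order runs from $\sqrt{\log n}$ for binary units to the bounded size found in [3, 4] for continuous ones. The saving comes from correlated, skewed codes. Independent binary units need $(4+o(1))\ln n/\ln\ln n$, and random faults at a fixed rate force that order on every binary encoder.
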